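# Ad Hoc Teamwork Modeled with Multi-armed Bandits: The Exact Threshold for Never Pulling the Worst Arm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A knowledgeable agent on an ad hoc team can influence a learning teammate through the arms it pulls in a shared bandit problem. Barrett and Stone proved that, with three arms and discounted rewards, this teacher should never pull the worst arm, and they asserted the same rule for any number of arms. We show that the assertion is false for four or more arms, and we find the exact condition on the discount factor and the cost of teaching that guarantees the rule. In particular, the rule holds in all instances if and only if the discount factor is at most $(\sqrt5-1)/2$. The guarantee covers every learner that follows an index policy, and the counterexamples use the original greedy learner.

**Categories and Subject Descriptors:** I.2 [Artificial Intelligence]

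**General Terms:** Theory

**Keywords:** Ad Hoc Teams, Multi-armed Bandits, Teaching, Index Policies

## 1. INTRODUCTION

An agent that joins a team without prior coordination often cannot tell its teammates what it knows. In such *ad hoc teams* [8], it can still change their behavior by choosing what they observe. Planning these demonstrations is difficult, so it is useful to have rules that eliminate actions without reference to the details of the problem.

The main result of Barrett and Stone [2] is such a rule: in a cooperative bandit with three arms, the teacher should never pull the arm with the lowest expected payoff. We strengthen this result and determine how far it extends to more arms. The extension claimed in [2] is incorrect, because the worst arm can serve as a decoy that gives the teacher time to teach. Our main theorem shows that, whenever teaching is too expensive for the best such decoy to pay off, no other use of the worst arm pays off either.

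Section 2 illustrates the decoy, and Section 3 defines the model. Section 4 sharpens the three-arm rule. Section 5 contains the main contribution, the exact threshold for many arms. Section 6 discusses earlier work, and Section 7 concludes.

## 2. MOTIVATING EXAMPLE

Two harvesting robots work alternate shifts and record their net yields in a shared log. The older robot can reach three fields and always visits the one with the best logged average. The newer robot knows the true yields and can also reach a fourth, richer field.

The first field is the best of the three, but its only entry in the log is terrible, and it will probably take two visits to repair its average. The second field usually gives an excellent harvest, but on rare occasions it causes an expensive breakdown, so its true average is poor. The third field is the worst. The older robot is about to visit the second field, where it will probably be impressed and stay for a long time.

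The newer robot does not have time to repair the record of the first field. However, one visit to the third field may lift that field just to the top of the log. The older robot then spends two shifts there while the newer robot visits the first field twice. Afterwards, the older robot settles on the first field.

## 3. MULTI-ARMED BANDIT

We use the model of Stone and Kraus [10] with the discounting of [2]. The shared arms $\mathrm{Arm}_1,\dots,\mathrm{Arm}_z$ are available to both agents, while $\mathrm{Arm}_*$ is available only to the teacher. The arms give independent sequences of i.i.d. payoffs with finite means
$$\mu_*>\mu_1>\dots>\mu_z .$$
In each round $t=0,1,\dots$, the teacher pulls an arm and then the learner does. Both agents see both payoffs, which are weighted by $\gamma^t$, where $0<\gamma<1$. The teacher knows the distributions and maximizes the expected weighted sum. We say that it *idles* when it pulls $\mathrm{Arm}_*$.

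A *state* $s$ lists the payoffs observed from each shared arm. An *index learner* gives each shared arm an index that is a measurable function of that arm's own history. It pulls the arm $k(s)$ with the greatest index. Ties are broken by a fixed order, which we treat as part of the index, so different arms never have equal indices. The *greedy learner* of [2] uses the sample mean $\bar x_i$, with index $+\infty$ for an unseen arm. Other examples use posterior means, Gittins indices, or confidence bounds at a fixed level.

Let $c=\mu_*-\mu_1$ and $\Delta=\mu_1-\mu_z$, and define
$$\varepsilon=1-\gamma,\qquad r_i=\frac{\mu_i-\mu_z}{\Delta},\qquad \kappa=\frac{\varepsilon c}{\Delta},\qquad \kappa_i=\kappa+\varepsilon(1-r_i).$$
Give the team a *reward* $\varepsilon r_i$ when the learner pulls $\mathrm{Arm}_i$, and charge it $\kappa_i$ when the teacher does. Idling is free. The *score* of a policy is its expected discounted total of rewards minus charges. Its expected payoff equals $(\mu_*+\mu_z+\Delta\cdot\text{score})/\varepsilon$, so the teacher may equivalently maximize the score. Note that $r_1=1$ and $r_z=0$, and that the discounted rewards total at most 1.

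To compare different plays, we draw each arm's future payoffs in advance and use them in every play. Terms containing $\gamma^\infty$ are zero. We also use the following standard result [3]. In a discounted decision process with a Borel state space, finitely many actions and bounded rewards, the optimal value is the unique bounded measurable solution of the Bellman equation, and always choosing a maximizing action is optimal.

## 4. THREE ARMS WITH ARBITRARY DISTRIBUTIONS

We begin with $z=2$. The following proof uses the simulation argument of [2, 10], with an accounting that gives the best possible margin.

**PROPOSITION 1.** *Let $z=2$. For every index learner and every state, a policy that starts with $\mathrm{Arm}_2$ has expected payoff at least $c$ below the optimum.*

PROOF. Relative to $\mu_*+\mu_1$ per round, each pull of $\mathrm{Arm}_2$ loses $\Delta$, and each teacher's pull of a shared arm loses a further $c$. Let $S$ pull $\mathrm{Arm}_2$ and then follow a deterministic stationary optimal policy.

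Define a policy $T$ that, at the start of each round, replays $S$ as far as the payoffs it has seen allow. While the replay is waiting for a payoff of $\mathrm{Arm}_2$, $T$ idles. During this phase the replay uses every payoff of $\mathrm{Arm}_2$ that $T$ sees. Suppose that the replay first waits for $\mathrm{Arm}_1$ in round $t$. It has then used exactly the $t$ shared payoffs that $T$ has seen, so the two states agree. From then on $T$ copies $S$, idling once if the pending move is the learner's.

A pull of $S$ that is preceded by $m$ shared pulls occurs by round $m$. Hence each pull of $\mathrm{Arm}_2$ in the first phase, and each copied pull, occurs no earlier in $T$ than in $S$. Every loss of $T$ is therefore matched by a distinct loss of $S$ that is discounted no more. The loss $c$ of $S$ in round 0 is unmatched. □

The margin is exactly $c$ for the greedy learner when payoffs are constant and only $\mathrm{Arm}_2$ is unseen.

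## 5. MORE THAN THREE ARMS

If $\gamma\le(\sqrt5-1)/2$, which is equivalent to $\gamma^2\le\varepsilon$, let $q=0$. Otherwise, let $q$ be the unique solution in $(0,1)$ of
$$\gamma^2(1-q)^2=q+\varepsilon. \tag{1}$$
The threshold is
$$h(\gamma)=\frac q\varepsilon=\max\left\{0,\ \frac{1+2\gamma^2-\sqrt{1+8\gamma^2-4\gamma^3}}{2\gamma^2(1-\gamma)}\right\}.$$

**THEOREM 1.** *Fix $z\ge3$, $\gamma\in(0,1)$ and $\mu_*>\mu_1>\mu_z$.*

*(a) Suppose that $c<h(\gamma)\Delta$. Then there are intermediate means, finitely supported distributions, and a state with one observation of each shared arm, for which pulling $\mathrm{Arm}_z$ is the unique optimal action with the greedy learner.*

*(b) Suppose that $c\ge h(\gamma)\Delta$. Then, for all intermediate means, distributions, index learners and states, some optimal policy never pulls $\mathrm{Arm}_z$. Moreover, a policy that starts with $\mathrm{Arm}_z$ has expected payoff at least $c-h(\gamma)\Delta$ below the optimum.*

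The threshold does not depend on the number of arms. For $\gamma\le(\sqrt5-1)/2$, the full margin of Proposition 1 holds for every $z$. For larger discount factors, $h(0.8)\approx1.02$ and $h(0.9)\approx2.99$, and $(1-\gamma)h(\gamma)\to(3-\sqrt5)/2$ as $\gamma\to1$.

### 5.1 The teacher should consider pulling $\mathrm{Arm}_z$

We prove part (a), whose hypothesis is $\kappa<q$. Consider the arms in Table 1, where $p\in[0,1]$ is chosen below.

| | $\mathrm{Arm}_1$ | $\mathrm{Arm}_2$ | $\mathrm{Arm}_i$, $2<i<z$ | $\mathrm{Arm}_z$ |
|---|---|---|---|---|
| Past observation | $-20$ | $0$ | $-2$ | $-1$ |
| Typical payoff | $40$ with probability $p$, else $19$ | $100$ | $-2$ | $3$ |

*Table 1: A state in which the worst arm is a useful decoy.*

Each arm gives a typical payoff with probability $1-\eta$ and repeats its past observation with probability $\eta/2$. With the remaining probability, it gives the value that makes its mean $\mu_i$. The state therefore arises with positive probability from the learner's initial exploration.

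The rewards and charges are bounded and do not depend on $\eta$. The probability of an atypical payoff by the end of round $t$ is at most $2(t+1)\eta$. Assuming that all payoffs are typical thus changes scores by $O(\eta)$, uniformly over policies. It suffices to prove a strict inequality under this assumption.

Once $\mathrm{Arm}_2$ is pulled, $\bar x_2\ge50$ forever, and the learner never leaves it. This happens in round 0 if the teacher's first action is neither $\mathrm{Arm}_1$ nor $\mathrm{Arm}_z$. It also happens if the teacher pulls $\mathrm{Arm}_1$ and receives 19. Every policy that does not start with $\mathrm{Arm}_z$ therefore scores at most
$$r_2+\max\{0,p-\kappa\}. \tag{2}$$

Suppose instead that the teacher pulls $\mathrm{Arm}_z$. Then $\bar x_z$ enters $[1,3)$ and stays there, so the learner avoids $\mathrm{Arm}_2$. The teacher pulls $\mathrm{Arm}_1$ in round 1 and, if it receives 19, again in round 2. This makes $\bar x_1\ge6$, and the learner stays on $\mathrm{Arm}_1$ while the teacher idles. The score is
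$$-(\kappa+\varepsilon)+\gamma(p-\kappa)+\gamma^2(1-p)(1-\kappa). \tag{3}$$

Take $p=\kappa$. Then (2) equals $r_2$, and (3) equals $\gamma^2(1-\kappa)^2-\kappa-\varepsilon$, which is positive because $\kappa<q$. Choosing the intermediate means so that $r_2$ is smaller than this number proves part (a). □

**The rule fails for every choice of means.** Fix all the means and take $p=0$. As $\gamma\to1$, we have $\kappa\to0$, so (3) tends to 1 while (2) remains $r_2<1$. Thus every vector of means with $z\ge3$ has a counterexample for all $\gamma$ close enough to 1.

**The rule fails for Bernoulli arms whenever $\gamma>(\sqrt5-1)/2$.** Take $z=3$ and
$$\mu_*=1,\qquad \mu_1=1-\eta^2,\qquad \mu_3=\mu_1-\eta,\qquad \mu_2=\mu_3+\eta^2 .$$
As $\eta\to0$, both $\kappa$ and $r_2$ tend to 0, and as above we may assume that all future payoffs are 1. Let $M=5N+8$, and let the records, written as successes over pulls, be
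$$\bar x_1=\frac N{3N+3},\qquad \bar x_2=\frac13,\qquad \bar x_3=\frac M{3M+1}.$$
Unless the teacher starts with $\mathrm{Arm}_3$, round 0 makes $\bar x_2\ge1/2$. The learner then cannot pull $\mathrm{Arm}_1$ before round $N+2$, so the limiting score is at most $\gamma^{N+2}$.

If the teacher pulls arms $3,1,1$, the learner pulls arms $3,3,1,1,\dots$, because $\frac{N+2}{3N+5}>\frac{M+3}{3M+4}$. The limiting score is $\gamma^2-\varepsilon>0$, which is larger for large $N$.

With $N=2$, the same example refutes the rule for four undiscounted rounds. Up to $o(\Delta)$, the decoy gains $2\Delta$ at a cost of $\Delta$, and the alternatives gain nothing.

**Why the earlier argument fails.** Section 5 of [2] merges $\mathrm{Arm}_1,\dots,\mathrm{Arm}_{z-1}$ into one arm. However, the teacher and the learner may choose different members of this group. The learner's pulls then need not supply the payoffs that the simulation requires.

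### 5.2 The teacher need never pull $\mathrm{Arm}_z$ when $c\ge h(\gamma)\Delta$

We now prove part (b), so assume that $\kappa\ge q$. A pull of $\mathrm{Arm}_z$ can help by distracting the learner or by giving the teacher early information. We compare it with a mixture of two alternatives. In the first, the teacher acts at once without the pull. In the second, it waits until the learner pulls $\mathrm{Arm}_z$ by itself.

The weights of the mixture are $\lambda$ and $\beta$, where
$$\beta=\gamma(1-q),\qquad \lambda=1-\beta=\varepsilon+\gamma q .$$
They satisfy
$$q\le\beta\gamma^2,\qquad \max\{\beta^2,\ \gamma(1-\beta\gamma)\}\le q+\varepsilon. \tag{4}$$
For $q=0$, this follows from $\gamma+\gamma^2\le1$. For $q>0$, equation (1) says that $\beta^2=q+\varepsilon$. Hence $q=\beta^2-\varepsilon\le\beta\gamma-\varepsilon\beta\gamma=\beta\gamma^2$, and
$$q+\varepsilon-\gamma(1-\beta\gamma)=\varepsilon\,[\,q+\varepsilon+\gamma q-\gamma\beta\,]=\varepsilon\gamma q(1-\beta)\ge0 .$$

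We refer to shared arms by number and call arms $1,\dots,z-1$ *ordinary*.

**Definition 1.** $V(s)$ is the optimal score from $s$ among policies in which the teacher never pulls arm $z$. For a function $f$ of the state, $P_if(s)$ is its expectation after one more payoff of arm $i$. Let
$$W(s)=\varepsilon r_{k(s)}+\gamma P_{k(s)}V(s),\qquad Q_a(s)=P_aW(s)-\kappa_a\quad(1\le a\le z).$$

Thus $W$ is the value when it is the learner's turn. We have $V=\max\{W,Q_1,\dots,Q_{z-1}\}$ and $0\le W\le V\le1$, and also $Q_a\le1-q$. Our goal is to bound $Q_z-V$. The first lemma is a quantitative form of [2, Section 4.2].

**LEMMA 1.** *If $k=k(s)$, then $Q_k(s)\le W(s)-\kappa$.*

PROOF. We have $Q_k\le P_kV-\varepsilon+\varepsilon r_k-\kappa$, and $P_kV-\varepsilon\le\gamma P_kV$ because $V\le1$. □

This handles states in which the learner is about to pull arm $z$. For the remaining definitions and lemmas, fix a state $y$ with $k(y)\ne z$, and let $\ell$ be the index of arm $z$ in $y$.

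**Definition 2.** An arm is *high* in a state if its index exceeds $\ell$, and *low* otherwise. The state $s^\circ$ is obtained from $s$ by replacing the history of arm $z$ with its history in $y$. Let $U(s)=V(s^\circ)$.

In $s^\circ$, the learner pulls the ordinary arm of greatest index if that arm is high, and otherwise pulls $z$. In particular, if $k(s)$ is ordinary and high, then $k(s^\circ)=k(s)$.

**Definition 3.** Starting from $s$, let $\sigma_i\in\{0,1,\dots,\infty\}$ be the least number of further pulls after which arm $i$ is low, and let $\sigma=\sum_{i<z}\sigma_i$. If $\sigma<\infty$, let $\hat s$ be $s$ with each ordinary arm $i$ advanced by $\sigma_i$ pulls. When the teacher idles from $s^\circ$, these are the learner's first $\sigma$ pulls. Let $B_0$ be the discounted reward of those $\sigma$ pulls, whether or not $\sigma$ is finite. Define
$$b(s)=E[B_0],\qquad \Phi(s)=E[\gamma^\sigma V(\hat s)],\qquad F=\lambda U+\beta(b+\gamma\Phi).$$

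Both $U$ and $b$ ignore the history of arm $z$, and $U\ge b\ge0$. From $y$, the teacher can idle until the learner has pulled arm $z$, which happens in round $\sigma$, and then continue with value $V$. Hence $V(y)\ge b(y)+\gamma P_z\Phi(y)$. Since $U(y)=V(y)$, it follows that
$$P_zF(y)\le V(y). \tag{5}$$
It remains to bound $W-F$.

**LEMMA 2.** *Suppose that some arm is high in $s$, and let $r(s)$ be the least $r_i$ among its high arms. For every ordinary $a$ and every $w\in[\varepsilon,1]$,*
$$Q_a(s)\le\beta+wU(s)+(1-w)\,\varepsilon r(s).$$

PROOF. First, $U(s)\ge\varepsilon r(s)$. Indeed, either $z$ is high and $r(s)=0$, or the learner in $s^\circ$ is about to pull a high ordinary arm. It therefore suffices to treat $w=\varepsilon$.

Let $g(s)=\gamma+\gamma\varepsilon r(s)$. Let $D\ge0$ be the supremum of the positive part of $V-\varepsilon U-g$ over states that have a high arm. Fix such a state $s$, and let $j$ be the high arm with $r_j=r(s)$. A pull of any other arm leaves $j$ high, and so does not increase $g$. We claim that
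$$W(s)-\varepsilon W(s^\circ)\le g(s)+\gamma D. \tag{6}$$
Let $k=k(s)$, which is high. If $k=z$, then $W(s)\le\gamma$ and (6) holds. Otherwise $k(s^\circ)=k$, and the left side equals $\gamma\varepsilon r_k+\gamma P_k(V-\varepsilon U)(s)$. If $k=j$, this is at most $g(s)$. If $k\ne j$, it is at most $\gamma\varepsilon+\gamma(g(s)+D)\le g(s)+\gamma D$, since $g(s)\ge\gamma$. This proves (6).

Next, for every ordinary $a$,
$$Q_a(s)-\varepsilon U(s)\le g(s)-\gamma q+\gamma D. \tag{7}$$
For $a\ne j$, use $U(s)\ge Q_a(s^\circ)$ and $\kappa_a\ge q$, and apply (6) after the pull of $a$. For $a=j$, use
$$Q_j(s)\le1-\kappa_j\le\gamma-q+\varepsilon r(s)\le g(s)-q+\varepsilon U(s).$$

Inequalities (6) and (7), together with $U(s)\ge W(s^\circ)$, give $D\le\gamma D$. Thus $D=0$, and (7) is the desired bound. □

**LEMMA 3.** *Suppose that some ordinary arm is high in $s$. For every ordinary $a\ne k(s)$,*
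$$Q_a(s)\le\beta(1-q)+F(s).$$

PROOF. Let $k=k(s)$, which is high and may equal $z$. In the *reference play*, the teacher pulls $a$ from $s$ in round 0 and idles thereafter. Let $s_t$ be the state just before the learner's pull in round $t$, and set
$$\tau=\inf\{t:\text{all arms are low in }s_t\},\qquad u=\inf\{t\ge1:V(s_t)>W(s_t)\},\qquad\theta=\min\{\tau,u\}.$$
Since $k$ is high in $s_0$, we have $\theta\ge1$. Before round $\tau$, the learner pulls only high arms. Before its first pull of $k$, it pulls only $a$. Let $G$ be the discounted reward in the rounds before $\theta$. Iterating the definition of $W$ gives
$$Q_a(s)=-\kappa_a+E[G+\gamma^\theta V(s_\theta)]. \tag{8}$$
Partition the event $\theta<\infty$ as follows:

- $E_1$: $\tau<u$. In this case $k$ is pulled before round $\theta$.
- $E_2$: $\theta=u$, and $k$ is not pulled before round $\theta$.
- $E_3$: $\theta=u$, and $k$ is pulled before round $\theta$.

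*Step 1: Acting at once.* Suppose that the teacher pulls $a$ from $s^\circ$ and then idles. The learner makes all the ordinary pulls that the reference play makes before $\tau$, in the same order and no later. Until the reference play pulls $k$, the two plays make identical pulls. The teacher can therefore recognize $E_2$ at the start of round $\theta$, and on that event continue with value $U(s_\theta)$. Since rewards are nonnegative,
$$U(s)\ge-\kappa_a+E[G+\mathbf 1_{E_2}\gamma^\theta U(s_\theta)]. \tag{9}$$

*Step 2: Waiting.* We divide the rounds before $\theta$ into two groups, with discounted rewards $A$ and $B$, so that $G=A+B$. The first pull of $k$, if it occurs before $\theta$, will belong to the second group. We also find a number $\rho\in[0,\gamma]$ such that
$$B\le B_0,\qquad \Phi(s)/\gamma\ge\rho\,(E[A]-\kappa_a)+E[\gamma^\tau W(s_\tau)]. \tag{10}$$

**Case 1:** $a$ is high in $s$. Put only the first pull of $k$ in the second group, and let $\rho=0$. We have $B\le\varepsilon r_k\le B_0$, because either $k=z$ or $k=k(s^\circ)$.

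The teacher makes one of the $\sigma$ ordinary pulls, so $\tau=\sigma-1+\sigma_z$. If $\tau<\infty$ and the teacher idles from $\hat s$, the learner pulls $z$ for $\sigma_z$ rounds and reaches $s_\tau$. Hence
$$\Phi(s)\ge E[\gamma^{\sigma+\sigma_z}W(s_\tau)]=\gamma E[\gamma^\tau W(s_\tau)].$$

**Case 2:** $a$ is low in $s$. Put the learner's pulls of $a$ in the first group and all its other pulls in the second. The ordinary pulls in the second group occur in the same order as those counted by $B_0$, and no earlier. Thus $B\le B_0$. Let $\rho=E[\gamma^\sigma]$, which is at most $\gamma$ because some ordinary arm is high.

Consider the following sequence of pulls: after the teacher's pull of $a$, repeatedly pull whichever of $a$ and $z$ has the greater index, until both are low. Let $n\le\infty$ be its length, and let $J$ be its discounted reward when it is played in consecutive rounds from round 0. The learner's pulls of $a$ and $z$ before $\tau$ in the reference play form an initial segment of this sequence. Hence $A\le J$ and $\tau=\sigma+n$.

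The sequence depends only on the payoffs of $a$ and $z$, so it is independent of $(\sigma,\hat s)$. It is exactly what the learner does if the teacher pulls $a$ from $\hat s$ and then idles, and that play reaches $s_\tau$ if $n<\infty$. Therefore
$$\Phi(s)\ge E\big[\gamma^\sigma\big(J-\kappa_a+\gamma^nW(s_\tau)\big)\big]\ge\rho\,(E[A]-\kappa_a)+E[\gamma^\tau W(s_\tau)].$$
Since $\Phi\ge0$, this proves (10).

*Step 3: Mixing the alternatives.* Let $w=\lambda-q\rho$. Then $\varepsilon\le w\le\lambda$ and $1-w-q\rho=\beta$. Subtract $w$ times (9) and $q$ times the second inequality of (10) from (8). This gives
$$Q_a(s)-wU(s)-\frac q\gamma\Phi(s)\le-\beta\kappa_a+E[\beta A+(1-w)B+Z], \tag{11}$$
where
$$Z=\gamma^\theta V(s_\theta)-w\mathbf 1_{E_2}\gamma^\theta U(s_\theta)-q\gamma^\tau W(s_\tau).$$
We claim that, for every outcome,
$$\beta A+(1-w)B+Z\le\beta+(1-w)B_0. \tag{12}$$

- If $\theta=\infty$, then $Z=0$, $A\le1$ and $B\le B_0$.
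- On $E_1$, we have $\theta=\tau$ and $V(s_\tau)=W(s_\tau)\le1$. On $E_3$, the value $V(s_\theta)$ equals some $Q_{a'}(s_\theta)$ and so is at most $1-q$. On both events, $Z\le(1-q)\gamma^\theta=\beta\gamma^{\theta-1}$. Moreover, $A$ counts at most $\theta-1$ rounds, so $A\le1-\gamma^{\theta-1}$. With $B\le B_0$, this gives (12).
- On $E_2$, we have $B=0$ and $A\le1-\gamma^\theta$. Arm $k$ is still high, so $\varepsilon r(s_\theta)\le\varepsilon r_k\le B_0$. Since $V(s_\theta)=Q_{a'}(s_\theta)$ for some ordinary $a'$, Lemma 2 gives $Z\le\gamma^\theta\beta+(1-w)B_0$.

Combining (11) and (12) with $\kappa_a\ge q$ yields
$$Q_a(s)\le\beta(1-q)+wU(s)+(1-w)b(s)+\frac q\gamma\Phi(s).$$
Since $w\le\lambda$ and $U\ge b$, we have $wU+(1-w)b\le\lambda U+\beta b$. Finally, $q/\gamma\le\beta\gamma$ by (4). □

**LEMMA 4.** *If some ordinary arm is high in $s$, then $W(s)\le F(s)+q+\varepsilon$.*

PROOF. For such a state, with $k=k(s)$, we first show that
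$$F(s)\ge\varepsilon r_k+\gamma P_kF(s). \tag{13}$$
If $k$ is ordinary, then $k(s^\circ)=k$, and at $s$ we have
$$U\ge\varepsilon r_k+\gamma P_kU,\qquad b=\varepsilon r_k+\gamma P_kb,\qquad \Phi=\gamma P_k\Phi .$$
If $k=z$, then $z$ is high, so $k(\hat s)=z$. Hence $V(\hat s)\ge\gamma P_zV(\hat s)$, which gives $\Phi(s)\ge\gamma P_z\Phi(s)$. Also, $r_z=0$, and $P_z$ leaves the nonnegative functions $U$ and $b$ unchanged. This proves (13) in both cases.

Let $C$ be the supremum of $V-F$ over all states. If some ordinary arm is high in $s$, then (13) gives $W(s)-F(s)\le\gamma C$. Lemmas 1 and 3 then give
$$V(s)-F(s)\le\max\{\gamma C,\ \beta(1-q)\}.$$
If no ordinary arm is high, then $\Phi(s)=V(s)$, so $V(s)-F(s)\le1-\beta\gamma$. Since $\gamma<1$, we conclude that $C\le\max\{\beta(1-q),1-\beta\gamma\}$. By (4), $\gamma C\le q+\varepsilon$. □

We can now finish the proof of part (b). After a pull of arm $z$ from $y$, the ordinary arm $k(y)$ is still high. Lemma 4 and (5) give
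$$Q_z(y)=P_zW(y)-\kappa-\varepsilon\le P_zF(y)+q-\kappa\le V(y)-(\kappa-q).$$
The state $y$ was arbitrary subject to $k(y)\ne z$, and Lemma 1 gives the same bound when $k(y)=z$.

Therefore $V$ also satisfies the Bellman equation of the problem in which the teacher may pull arm $z$. It is the optimal score of that problem, and it is attained without pulling arm $z$. A policy that starts with arm $z$ scores at most $Q_z$, so its expected payoff is below the optimum by at least $(\kappa-q)\Delta/\varepsilon=c-h(\gamma)\Delta$. □

### 5.3 The teacher should consider an arm that trails in both true mean and sample mean

Barrett and Stone also hypothesized that teaching with $\mathrm{Arm}_j$ can be advantageous even when some $i<j$ has $\bar x_i>\bar x_j$, as Stone and Kraus had found for finite horizons. The method of Section 5.1 confirms this for every $\gamma$.

Take Bernoulli arms with $\mu_*=1$, $\mu_1=1-\eta^2$, $\mu_2=1-2\eta^2$ and $\mu_3=\mu_1-\eta$. Let the records be $\bar x_1=12/32$, $\bar x_2=1/3$ and $\bar x_3=2/5$. As $\eta\to0$, pulling $\mathrm{Arm}_2$ once moves the greedy learner to that arm, and the score tends to 1. After any other first action, the learner pulls $\mathrm{Arm}_3$ in round 0 with probability tending to 1, because $13/33<2/5$. The limiting score is then at most $\gamma$. Thus $\mathrm{Arm}_2$ is the unique optimal action for small $\eta$, although $\mu_1>\mu_2$ and $\bar x_1>\bar x_2$.

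## 6. RELATED WORK

Stone et al. [8] posed the general challenge of ad hoc teamwork. Stone and Kraus [10] introduced the teacher and learner bandit with a finite horizon, along with the simulation argument used in Section 4. A longer treatment appears in [9].

The closest work is that of Barrett and Stone [2], who proved the discounted three-arm rule and the rule underlying Lemma 1. Proposition 1 refines their theorem, and Theorem 1 replaces their claim for many arms. We know of no earlier counterexample to that claim or corrected version of it. The device of running each arm until its index falls below a fixed level, used in Definition 3, is familiar from the proofs of the Gittins index theorem by Whittle [12] and Weber [11].

Other research changes how the agents interact. Barrett et al. [1] allow limited communication between ad hoc teammates in a bandit. Peltola et al. [7] let the teacher choose the responses that a learner receives, and Chan et al. [5] study a robot that assists a learner without seeing its rewards. Brânzei and Peres [4] compare exploration by cooperating and competing players. Zhou et al. [13] analyze how an unaided greedy learner becomes absorbed in one arm, which is the behavior that our decoy prevents. Mirsky et al. [6] survey ad hoc teamwork more broadly.

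## 7. CONCLUSIONS AND FUTURE WORK

With three arms, pulling the worst arm always costs the team at least $\mu_*-\mu_1$. With more arms, the teacher can safely discard the worst arm in all instances exactly when $\mu_*-\mu_1\ge h(\gamma)(\mu_1-\mu_z)$. This condition is the same for every $z\ge3$, and it is the same for the greedy learner as for the whole class of index learners.

Our threshold is a worst case over the intermediate means and the payoff distributions. It would be useful to know the threshold when all the means are specified, or when the payoffs are Gaussian. Another open question is whether a similar condition holds for learners that explore at random.
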